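# Sharp Dimension-Free Tests of Global Optimality for Smooth Control-Affine Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of $g(x(1))$ over the trajectories of a control-affine system with $m\ge2$ vector fields, drift included, and with controls in a fixed polytope. Suppose that the fields obey analytic or Gevrey bounds and that $g'$ is Lipschitz, with constants independent of the state dimension $n$. We give a finite condition, built from state and adjoint equations, which is necessary for global optimality and sufficient for it up to an error $2\varepsilon$. The condition involves at most
$$\exp\exp\Big((1+o(1))\sqrt{\ln m\,\ln(1/\varepsilon)}\Big)$$
controls, the same ones for every $n$. For polynomial data of bounded degree, this is also a bound on the running time, up to a factor polynomial in the input length. The constant $1$ cannot be lowered by any deterministic test. For the number of evaluations of $g$ and $g'$ this is proved unconditionally. For the running time it is proved under the exponential time hypothesis, even for bilinear systems with a linear functional.

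**Key words:** Optimal control, Global optimality, Pontryagin maximum principle, Iterated integrals, Complexity

## 1. Introduction

We study the control system
$$\dot x(t)=f(x(t),u(t))=\sum_{i=1}^m u_i(t)f_i(x(t)),\qquad x(0)=x_0\in\mathbb R^n, \tag{1.1}$$
on $[0,1]$. Here $m\ge2$, and a *control* is a measurable function with values in an $(m-1)$-dimensional polytope $\mathbb U$ of the hyperplane $\sum u_i=1$. When $\mathbb U$ is the standard simplex, (1.1) is the relaxed form of an arbitrary nonlinear system with $m$ control values. A control-affine system with a drift and $m-1$ inputs in a box can also be written in this way. The single-input case is $m=2$.

PROBLEM $(\mathcal P)$ *Find the maximum $J^*$ of $J(u)=g(x_u(1))$, where $x_u$ is the trajectory of the control $u$.*

A control $\bar u$ is *$\varepsilon$-optimal* if $J(\bar u)\ge J^*-\varepsilon$. An *$\varepsilon$-test* is a deterministic procedure which accepts $\bar u$ if it is $\varepsilon$-optimal and rejects it if it is not $2\varepsilon$-optimal.

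Clarke, Hiriart-Urruty and Ledyaev (1998) describe the difficulty in certifying global optimality. A verification function is conclusive, but it depends on $n$ variables. The maximum principle for the Hamiltonian $H(p,x,u)=\langle p,f(x,u)\rangle$ requires only two ordinary differential equations, but it is not conclusive. Developing the level set approach of Strekalovskii (1995), they prove that $\bar u$ is globally optimal if every control $u$ with $J(u)=J(\bar u)$ satisfies the maximum principle in a nondegenerate form. They also point out that inspecting an entire level set is an obstacle in practice, and that one would like to have fewer conditions to verify.

This leads to the question studied here. *How many controls must be inspected, if the number is not allowed to depend on $n$?* Put
$$\omega(\varepsilon)=\sqrt{\ln m\,\ln(1/\varepsilon)},\qquad N_\kappa(\varepsilon)=\exp\exp\big(\kappa\,\omega(\varepsilon)\big).$$
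For smooth data with fixed bounds on their derivatives, the answer is $N_{1+o(1)}(\varepsilon)$ as $\varepsilon\to0$. The logarithm of this number grows more slowly than every positive power of $1/\varepsilon$, and faster than every power of $\ln(1/\varepsilon)$. For polynomial data of bounded degree, the same quantity bounds the time needed to solve $(\mathcal P)$, up to a factor polynomial in the input length. Under the exponential time hypothesis, the constant $1$ is optimal here too.

The test rests on two facts. First, $N_{\sqrt2+o(1)}(\delta)$ controls reproduce all endpoints to accuracy $\delta$. Second, the adjoint equation allows us to take $\delta$ close to $\sqrt\varepsilon$ rather than $\varepsilon$. One linearization does not achieve this, because the set of controls represented by a given one is not convex. We therefore linearize at every dyadic time scale. The lower bound for linear functionals shows, under the same hypothesis, that additional smoothness of $g$ brings no further reduction of the constant.

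Let us compare this with earlier work. Enumeration of step controls gives the dimension-free bound $\exp(\varepsilon^{-1-o(1)})$. Houska and Chachuat (2014, 2019) developed complete-search methods for optimal control and for problems in Hilbert space. In the latter setting they obtained running time bounds independent of the number of variables, under regularity conditions on the functional and the admissible set. The closest result is that of Ferrucci, Perrée and Lyons (2026). They show that $\exp((2+o(1))\omega(\varepsilon))$ real numbers describe a control well enough to solve all bilinear systems of bounded norm to accuracy $\varepsilon$. A search through such descriptions corresponds to $N_{2+o(1)}(\varepsilon)$. We know of no earlier matching upper and lower bounds for $(\mathcal P)$ in this setting.

Several tools below are classical. Expansions in iterated integrals go back to Chen (1957) and Fliess (1981). Our recursion combines the midpoint enumeration of Savitch (1970) with linearization around a coarse guess, as used in combinatorial optimization by Arora, Karger and Karpinski (1999). The lower bounds use Prouhet–Thue–Morse words, whose role in nilpotent groups is well known (see Neumann and Taylor, 1963). They also use the quadratic program of Motzkin and Straus (1965), the basis exchange of Awerbuch and Kleinberg (2008), and the hidden bump argument of Nemirovsky and Yudin (1983).

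## 2. Assumptions and main theorems

We fix a polytope $\mathbb U\subset\mathbb R^m$ with rational vertices such that
$$e_1,\dots,e_m\in\mathbb U\subset\Big\{u:\ \sum u_i=1,\ 0\le u_1\le1\Big\}. \tag{2.1}$$
Every rational polytope of dimension $m-1$ has this form in suitable barycentric coordinates. Indeed, take for $e_2,\dots,e_m$ affinely independent vertices of a facet, and for $e_1$ a vertex farthest from that facet.

Let $r=\max_{u\in\mathbb U}\sum|u_i|$, and fix $a\ge r$. Vectors carry the Euclidean norm, and derivatives the operator norm. Put
$$\mathbb B_t=\{x:\ 1+|x|^2\le(1+a^2)e^{2at}\},$$
and let $\mathbb B$ be the ball whose radius exceeds that of $\mathbb B_1$ by one.

HYPOTHESIS A.

A1. *One has $|x_0|\le a$ and $\langle x,f(x,u)\rangle\le a(1+|x|^2)$ on $\mathbb R^n\times\mathbb U$.*

A2. *The fields $f_i$ are smooth, $|f_i(0)|\le a$, and $\|D^kf_i\|\le a^{k+1}(k!)^a$ on $\mathbb B$ for all $k\ge1$.*

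HYPOTHESIS B. *One has $|g'(0)|\le a$, and $g'$ is Lipschitz on $\mathbb B$ with constant $a$.*

Constants $C$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on $\mathbb U$ and $a$, but never on $n$.

For a control $u$ on $[0,h]$, let $\Phi_u(x)$ be the endpoint of the trajectory starting at $x$. We write $uv$ for $u$ followed by $v$. If $t+h\le1$, then Hypothesis A and Gronwall's inequality give
$$\Phi_u(\mathbb B_t)\subset\mathbb B_{t+h},\qquad \|D\Phi_u\|\le e^{Ch},\quad\|D^2\Phi_u\|\le Ch\quad\text{on }\mathbb B_t. \tag{2.2}$$

A *tower* of depth $d$ consists of finite sets $\mathcal V_j$ of controls of duration $h_j=2^{-j}$, $0\le j\le d$, together with surjective maps $\nu_j:\mathcal V_{j+1}\times\mathcal V_{j+1}\to\mathcal V_j$. One should think of $\nu_j(v_1,v_2)$ as a rounding of $v_1v_2$. Put $G_d=0$ and, for $v\in\mathcal V_j$ with $j<d$,
$$G_j(x,p,v)=\max_{\nu_j(v_1,v_2)=v}\Big\{\langle p,\Phi_{v_1v_2}(x)-\Phi_v(x)\rangle+G_{j+1}(x,p',v_1)+G_{j+1}(x',p,v_2)\Big\}, \tag{2.3}$$
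where
$$x'=\Phi_{v_1}(x),\qquad p'=D\Phi_{v_2}(x')^*p .$$
Thus $p'$ is obtained by integrating the adjoint equation $\dot p=-H'_x$ backwards along $v_2$. The first term in (2.3) is the integral of $H(p,x,v_1v_2(t))-H(p,x,v(t))$, up to $O(|p|h_j^2)$. The *gain*
$$G(v)=G_0\big(x_0,g'(x_v(1)),v\big),\qquad v\in\mathcal V_0,$$
therefore accumulates increments of the Hamiltonian over all time scales.

THEOREM 2.1. *For every sufficiently small $\varepsilon>0$ there is a tower, depending only on $\varepsilon$, $\mathbb U$ and $a$, with $d=O(\ln(1/\varepsilon))$ and $|\mathcal V_j|\le N_{1+o(1)}(\varepsilon)$, such that*
$$\Big|J^*-\max_{v\in\mathcal V_0}\big(J(v)+G(v)\big)\Big|\le\varepsilon$$
*for every $n$ and all data satisfying Hypotheses A, B.*

The following is an immediate consequence.

COROLLARY 2.1. *Under Hypotheses A, B, a globally optimal control $\bar u$ satisfies the condition*

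$\mathrm C(\varepsilon)$. *$\ G(v)\le J(\bar u)-J(v)+\varepsilon$ for every $v\in\mathcal V_0$.*

*Conversely, $\mathrm C(\varepsilon)$ implies that $\bar u$ is $2\varepsilon$-optimal. Hence $\bar u$ is globally optimal if and only if $\mathrm C(\varepsilon)$ holds for all small $\varepsilon$.*

For $v$ in the level set of $\bar u$, the condition says that the gain is at most $\varepsilon$. This is the counterpart of the maximum principle on the level set. Below the level set, the gain may be as large as the deficit in $J$. No nondegeneracy is required.

We next show that the size of the test is optimal. Let $\mathcal N(\varepsilon)$ be the least number with the following property. For every system satisfying Hypothesis A there is an $\varepsilon$-test, valid for all $g$ satisfying Hypothesis B, which uses $g$ only through the values of $g$ and $g'$ at no more than $\mathcal N(\varepsilon)$ points. The points may be chosen adaptively, and all other computations are free. Computing $J(u)$ and checking the maximum principle for one control $u$ uses one point.

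THEOREM 2.2. *As $\varepsilon\to0$,*
$$\ln\ln\mathcal N(\varepsilon)=(1+o(1))\sqrt{\ln m\,\ln(1/\varepsilon)}.$$
*The lower bound persists if $\bar u$ is known to satisfy the maximum principle with $\max_uH>\min_uH$ at all times.*

One might hope to do better when formulas for the data are available. The *exponential time hypothesis* (ETH) asserts that, for some $c>0$, 3-SAT with $k$ variables cannot be decided in deterministic time $O(2^{ck})$. It implies that no algorithm decides in time $2^{o(D)}$ whether a graph with $D$ vertices has an independent set larger than a given number (Impagliazzo, Paturi and Zane, 2001).

THEOREM 2.3. *Let $f_i$ and $g$ be polynomials of bounded degree with rational coefficients, let $x_0$ be rational, and let Hypotheses A, B hold. Controls to be tested are rational step functions.*

(i) *One can compute $J^*$ within $\varepsilon$, find an $\varepsilon$-optimal control, and perform an $\varepsilon$-test, in time $N_{1+o(1)}(\varepsilon)$ times a polynomial in the input length.*

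(ii) *Assume ETH and let $\kappa<1$. Then neither an $\varepsilon$-test nor the computation of $J^*$ within $\varepsilon$ is possible in time $N_\kappa(\varepsilon)$ times a polynomial in the input length. This holds even if $f_i(x)=A_ix$ and $g(x)=\langle c,x\rangle$ with $\|A_i\|,|c|,|x_0|\le1$.*

These statements are asymptotic in $\varepsilon$, with the horizon and the bound $a$ fixed. They make no claim about efficiency at moderate accuracy.

## 3. Proof of the upper bounds

Consider series $\sum c_wX_w$ in noncommuting variables $X_1,\dots,X_m$, indexed by words $w$, with the norm $\sum|c_w|$. Let $\|\cdot\|_K$ be the seminorm which counts only words of length at most $K$. Both are submultiplicative.

For a control $u$ on $[0,h]$, put $U=\sum u_iX_i$ and solve
$$\dot S_u=S_uU,\qquad S_u(0)=1 .$$
The coefficients $S_u^w(t)$ are the iterated integrals of $u$, and $S(u)=S_u(h)$ is its *signature*. One has $S(uv)=S(u)S(v)$ and $\|S_u(t)^{\pm1}\|\le e^{rt}$.

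LEMMA 3.1. *Let $rh\le1$. A family of controls on $[0,h]$ whose signatures are at mutual distances greater than $\delta h$ has at most $N_{\sqrt2+o(1)}(\delta)$ members as $\delta\to0$, uniformly in $h$.*

*Proof.* Fix $k$. For $1\le j\le k$, let $\mathcal T_j$ be the grid which divides $[0,h]$ into $m^{k-j}$ equal parts. Record the numbers $S^w_u(t)$ with $|w|=j$ and $t\in\mathcal T_j\setminus\{0\}$. In all there are $km^k$ of them, each of modulus at most $rh$.

Suppose that the records of $u$ and $v$ agree within $m^{-k^2}h$. The series $R=S_v^{-1}S_u$ satisfies $\dot R=RU-VR$, where $V=\sum v_iX_i$. Its homogeneous parts therefore satisfy
$$R_0=1,\qquad\|\dot R_j\|\le2r\|R_{j-1}\|. \tag{3.1}$$
Since $\mathcal T_j\subset\mathcal T_i$ for $i\le j$, and $R-1=S_v^{-1}(S_u-S_v)$, we have
$$\|R_j(t)\|\le\theta h\quad\text{for }t\in\mathcal T_j,\qquad\text{where }\theta=ekm^{k-k^2}.$$
Put $\mu_j=\max_t\|R_j(t)\|$. Every point is within $hm^{j-k}/2$ of $\mathcal T_j$, so (3.1) gives $\mu_j\le\theta h+rhm^{j-k}\mu_{j-1}$ for $j\le k$. Hence
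$$\mu_k\le k\theta h+rh\,m^{-k(k-1)/2}.$$
For $j>k$, repeated integration of (3.1) gives $\mu_j\le2^{j-k}\mu_k/(j-k)!$. Since $h$ belongs to every grid,
$$\|S(u)-S(v)\|\le e\|R(h)-1\|\le e(k\theta h+e^2\mu_k)\le Chm^{-k(k-1)/2}.$$

The last quantity is at most $\delta h$ for some $k=\sqrt{2\ln(1/\delta)/\ln m}+O(1)$. For this $k$, the family has at most $(2rm^{k^2}+1)^{km^k}$ members. The double logarithm of this number is $k\ln m+O(\ln k)$. □

LEMMA 3.2. *Let $u,v$ have duration $h$, let $x\in\mathbb B_t$ with $t+h\le1$, and let $K\ge1$. Then*
$$|\Phi_u(x)-\Phi_v(x)|+\|D\Phi_u(x)-D\Phi_v(x)\|\le(CK)^{CK}\big(\|S(u)-S(v)\|_K+h^{K+1}\big).$$

*Proof.* Put $f_\emptyset(x)=x$ and $f_{iw}=Df_w\,f_i$. Repeated use of the chain rule along the trajectory $x(\cdot)$ gives
$$\Phi_u(x)=\sum_{|w|\le K}S^w(u)f_w(x)+\sum_{|w|=K+1}\ \int\limits_{0<s_1<\dots<s_{K+1}<h}f_w(x(s_1))\prod_iu_{w_i}(s_i)\,ds .$$
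For $|w|=k\ge1$, each of $f_w$ and $Df_w$ is a sum of at most $k!$ terms. Each term is a composition of $k$ derivatives of the fields, of total order at most $k$. By A2, both $f_w$ and $Df_w$ are bounded on $\mathbb B$ by $C^k(k!)^{a+1}$. Now subtract the expansions for $u$ and $v$. Do the same after differentiating in $x$, using (2.2) in the remainder. □

*Proof of Theorem 2.1.* Put
$$L=\ln(1/\varepsilon),\qquad d=\lceil2L\rceil,\qquad j_0=\lceil2L^{1/3}\rceil,\qquad K=\lceil L^{2/3}\rceil .$$
Let $\delta$ be the largest power of $1/2$ not exceeding $\sqrt\varepsilon\exp(-L^{3/4})$. Then $h_d=o(\varepsilon)$ and $h_{j_0}^K\le\varepsilon$. We build the tower from the shortest controls upwards.

- $\mathcal V_d$ consists of the constant controls with values in a rational $h_d$-net of $\mathbb U$, of size $\varepsilon^{-O(1)}$.
- For $j_0\le j<d$, $\mathcal V_j$ is a maximal set of concatenations $v_1v_2$, with $v_1,v_2\in\mathcal V_{j+1}$, whose signatures are more than $\delta h_j$ apart in $\|\cdot\|_K$. The map $\nu_j$ selects a member nearest to $v_1v_2$ in this sense.
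- For $j<j_0$, $\mathcal V_j$ consists of all the concatenations, and $\nu_j(v_1,v_2)=v_1v_2$.

By Lemma 3.1, every $|\mathcal V_j|$ is at most $N_{\sqrt2+o(1)}(\delta)^{2^{j_0}}$. This is $N_{1+o(1)}(\varepsilon)$, because $\sqrt2\,\omega(\delta)\sim\omega(\varepsilon)$ and $j_0=o(\omega(\varepsilon))$.

Let $\mathcal W_j$ be the set of all concatenations of $2^{d-j}$ members of $\mathcal V_d$. Given any control, average it over each step of length $h_d$ and round the averages to the net. This changes its primitive by $O(h_d)$ uniformly. Integration by parts and Gronwall's inequality then give
$$0\le J^*-\max_{\mathcal W_0}J\le Ch_d=o(\varepsilon). \tag{3.2}$$

Define surjections $\pi_j:\mathcal W_j\to\mathcal V_j$ by
$$\pi_du=u,\qquad\pi_j(u_1u_2)=\nu_j(\pi_{j+1}u_1,\pi_{j+1}u_2).$$
In the rest of this proof, $u_1$ and $u_2$ denote the two halves of $u$. We claim that, for some $\eta=o(\sqrt\varepsilon)$,
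$$|\Phi_u-\Phi_{\pi_ju}|+\|D\Phi_u-D\Phi_{\pi_ju}\|\le\eta h_j\quad\text{on }\mathbb B_t \tag{3.3}$$
whenever $u\in\mathcal W_j$ and $t+h_j\le1$.

For $j\ge j_0$, let $\sigma_j=h_j^{-1}\max_u\|S(u)-S(\pi_ju)\|_K$. Then $\sigma_d=0$ and $\sigma_j\le e^{rh_{j+1}}\sigma_{j+1}+\delta$, so $\sigma_j\le e^rd\delta$. Lemma 3.2 gives (3.3) with the constant $(CK)^{CK}(e^rd\delta+\varepsilon)$. This is $o(\sqrt\varepsilon)$, since $K\ln K=o(L^{3/4})$. For $j<j_0$ there is no new rounding. The chain rule and (2.2) show that the constant grows by a factor at most $e^{Ch_j}$ on passing from $j+1$ to $j$. The product of these factors is bounded, which proves the claim.

For $u=u_1u_2\in\mathcal W_j$, put $v=\pi_ju$ and $v_i=\pi_{j+1}u_i$. With $x',p'$ as in (2.3), define $\Gamma_d=0$ and
$$\Gamma_j(x,p,u)=\langle p,\Phi_{v_1v_2}(x)-\Phi_v(x)\rangle+\Gamma_{j+1}(x,p',u_1)+\Gamma_{j+1}(x',p,u_2).$$
The fibre $\pi_j^{-1}(v)$ is the union of the products $\pi_{j+1}^{-1}(v_1)\times\pi_{j+1}^{-1}(v_2)$ over the pairs with $\nu_j(v_1,v_2)=v$. On each product, $x'$ and $p'$ are constant, so the two halves can be optimized separately. By induction,
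$$G_j(x,p,v)=\max_{\pi_ju=v}\Gamma_j(x,p,u). \tag{3.4}$$

We compare $\Gamma_j$ with the true increment. Writing $y=\Phi_{u_1}(x)$, we have the identity
$$\begin{aligned}\langle p,\Phi_u(x)-\Phi_v(x)\rangle={}&\langle p,\Phi_{v_1v_2}(x)-\Phi_v(x)\rangle+\langle p',\Phi_{u_1}(x)-\Phi_{v_1}(x)\rangle\\&+\langle p,\Phi_{u_2}(x')-\Phi_{v_2}(x')\rangle+\langle p,\Delta\rangle,\end{aligned}$$
where
$$\Delta=\Phi_{u_2}(y)-\Phi_{u_2}(x')-D\Phi_{v_2}(x')(y-x').$$
By (2.2), (3.3) and the convexity of the balls,
$$|\Delta|\le\|D\Phi_{u_2}(x')-D\Phi_{v_2}(x')\|\,|y-x'|+C|y-x'|^2\le C\eta^2h_j^2 .$$

Let $E_j$ be the least constant such that $\Gamma_j(x,p,u)$ differs from $\langle p,\Phi_u(x)-\Phi_v(x)\rangle$ by at most $E_jh_j|p|$, for all $u$, all $p$ and all $x\in\mathbb B_{1-h_j}$. Then $E_d=0$ and
$$E_j\le e^{Ch_j}E_{j+1}+C\eta^2h_j .$$
Thus $E_0\le C\eta^2$. Linearizing $g$ at $x_v(1)$ adds another error $C\eta^2$. We obtain, for $u\in\mathcal W_0$ and $v=\pi_0u$,
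$$\big|J(u)-J(v)-\Gamma_0\big(x_0,g'(x_v(1)),u\big)\big|\le C\eta^2=o(\varepsilon). \tag{3.5}$$
The theorem follows from (3.2), (3.4) and (3.5). □

Applied with $\varepsilon/3$, Theorem 2.1 gives an $\varepsilon$-test which evaluates $g$ and $g'$ at no more than $|\mathcal V_0|+1$ points. This is the upper bound in Theorem 2.2.

*Proof of Theorem 2.3(i).* Let $N=\max_j|\mathcal V_j|$. Signatures truncated at degree $K$ have $\varepsilon^{-o(1)}$ coefficients. The tower can therefore be built greedily, in rational arithmetic, in time $(N/\varepsilon)^{O(1)}$.

Each call of (2.3) makes at most $2N^2$ further calls. The total number of calls is $N^{O(d)}$, which is again $N_{1+o(1)}(\varepsilon)$.

Every $\Gamma_0$ is a sum of fewer than $2^d$ inner products. It suffices to compute each of them, and each $J(v)$, within $2^{-d}\varepsilon/10$. Each such number results from $O(d)$ successive integrations of the state and adjoint equations, of bounded total duration. Euler's method with rounding achieves the required accuracy in time polynomial in $1/\varepsilon$ and the input length.

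We thus obtain $J^*$ within $\varepsilon$. The maximizing choices specify a control in $\mathcal W_0$, which is $\varepsilon$-optimal by (3.2) and (3.5). For a test, compute both $J^*$ and $J(\bar u)$ within $\varepsilon/5$. □

## 4. Proof of the lower bounds

An *observable* is a finite sum $F=\sum c_wS_u^w(t)$ with rational coefficients, viewed as a function of $u$ and $t$. Its degree is the greatest length of a word in it, and $\|F\|=\sum|c_w|$. Products of observables are observables by the shuffle identity (see Reutenauer, 1993), and
$$\|FF'\|\le2^{\deg F+\deg F'}\|F\|\|F'\|,\qquad\Big\|\int_0^tFu_i\,ds\Big\|=\|F\|,\qquad\Big\|\int_0^tF\,ds\Big\|=m\|F\|. \tag{4.1}$$
The last relation uses $\sum u_i=1$. Degrees add in products and increase by one under integration.

The coefficients $S^w_u$ with $|w|\le k$ form the state of a bilinear system with $\|A_i\|\le1$, $|x_0|=1$ and $n\le m^{k+1}$. This system satisfies Hypothesis A. An observable $F$ of degree at most $k$ is a linear form in its state, of Euclidean norm at most $\|F\|$. All our examples use this system.

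Both lower bounds follow from one construction. For a vector $y$, let $y^+$ and $y^-$ denote its positive and negative parts.

PROPOSITION 4.1. *Fix $0<\kappa'<1$. For every large integer $D$ one can construct, in time polynomial in $D$, an integer $\Lambda$ and observables $y_1,\dots,y_D,\Pi$ of degree $O(\ln D)$ with the following properties at $t=1$.*

(a) *For each $\sigma\in\{0,1\}^D$ there is a rational step control $u^\sigma$, computable in polynomial time, for which $y=\sigma$ and $\Pi=0$.*

(b) *For every control, $|y^-|^2\le2D^2\Pi$.*

(c) *One has $\|y_k\|\le\Lambda$, $\|\Pi\|\le\Lambda^2$ and $\kappa'\omega(\Lambda^{-2})\le\ln D$.*

We first deduce the theorems. In both proofs, fix $0<\kappa<\kappa'<1$.

*Proof of the lower bound in Theorem 2.2.* Take $D=\lceil2e^{\kappa\omega(\varepsilon)}\rceil$. Then $2^D-1\ge N_\kappa(\varepsilon)$ for small $\varepsilon$, and (c) gives $\varepsilon\Lambda^2\to0$. By (a) and (c), the endpoints $x^\sigma$ of the controls $u^\sigma$ are at mutual distances at least $1/\Lambda$.

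Let $g_0$ be the linear form representing $\varepsilon\int_0^1u_1\,dt$. By (2.1), $\bar u\equiv e_1$ is globally optimal for $g_0$, and the Hamiltonian along it is $\varepsilon u_1$. Fix a smooth function $\vartheta$ with $\vartheta(0)=1$ which vanishes on $[1,\infty)$, and put
$$g_\sigma(x)=g_0(x)+4\varepsilon\,\vartheta\big(9\Lambda^2|x-x^\sigma|^2\big).$$
These functions satisfy Hypothesis B for small $\varepsilon$, and the supports of the differences $g_\sigma-g_0$ are disjoint. Discard the one support, if any, which contains the endpoint of $\bar u$. For each remaining $g_\sigma$, the control $\bar u$ still satisfies the nondegenerate maximum principle, but $J(\bar u)=\varepsilon$ and $J^*\ge4\varepsilon$.

An $\varepsilon$-test must accept $\bar u$ for $g_0$. If it uses fewer than $2^D-1$ points, it misses one of the remaining supports. It then runs identically for the corresponding $g_\sigma$, and accepts wrongly. □

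*Proof of Theorem 2.3(ii).* Consider a graph with $D$ vertices, adjacency matrix $\mathsf A$ and independence number $k^*$. Put
$$\mathcal Q(y)=2\sum y_k-\langle y,(I+\mathsf A)y\rangle .$$
For $y\ge0$ we have $\mathcal Q(y)\le k^*$. Indeed, $\mathcal Q$ is affine under a transfer of weight between adjacent vertices. The support of $y$ can therefore be made independent without decreasing $\mathcal Q$, and then each vertex in it contributes at most one.

For arbitrary $y$ and $\theta=1/(4D+1)$, it follows that
$$\begin{aligned}\mathcal Q(y)&\le\mathcal Q(y^+)+2\langle y^-,\mathsf Ay^+\rangle\le\mathcal Q(y^+)+\theta|y^+|^2+\theta^{-1}D^2|y^-|^2\\&\le\frac{\mathcal Q((1-\theta)y^+)}{1-\theta}+5D^3|y^-|^2\le k^*+\frac14+5D^3|y^-|^2 .\end{aligned}$$
By (a) and (b), the observable $F=\mathcal Q(y)-10D^5\Pi$ satisfies
$$k^*\le\max_uF\le k^*+\tfrac14\qquad\text{at }t=1. \tag{4.2}$$
By (c) and (4.1), $\|F\|\le\Xi:=D^C\Lambda^2$ for some integer $C$ depending on $\kappa'$. Take $J=F/\Xi$ and $\varepsilon=1/(4\Xi)$. This is a bilinear problem with a linear functional, and its input length is $D^{O(1)}$. By (4.2), an approximation of $J^*$ within $\varepsilon$ determines $k^*$.

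An $\varepsilon$-test serves the same purpose. Given a graph and a number $k$ not exceeding its order, add $k$ mutually nonadjacent vertices and join them to all the old ones. Apply the construction to the enlarged graph, with $\bar u=u^\sigma$ and $\sigma$ the indicator of the new vertices. If the old graph has no independent set larger than $k$, then $\bar u$ is $\varepsilon$-optimal. Otherwise $J^*-J(\bar u)\ge4\varepsilon$.

Finally, (c) gives $\omega(\varepsilon)\le(1+o(1))\ln D/\kappa'$. Hence
$$N_\kappa(\varepsilon)\le\exp\big(D^{\kappa/\kappa'+o(1)}\big)=2^{o(D)},$$
and either algorithm would contradict ETH. □

It remains to prove Proposition 4.1. We shall build a control with many marked places, at each of which a bit can be inserted. Certain observables will identify the place without being affected by the bits. Another observable will detect the bit.

We regard a word as a control in which the letter $i$ means $u=e_i$ for one unit of time. At *scale* $\lambda$ each letter lasts for time $\lambda$, which multiplies the degree $k$ part of the signature by $\lambda^k$. Let $O_k$ denote any series without terms of degree less than $k$. A pair of words $(A,A')$ *represents* a homogeneous element $Z$ of degree $k\ge1$ if
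$$S(A')-S(A)=Z+O_{k+1}.$$
The *doubling* $(A,A')\mapsto(AA',A'A)$ turns a difference $O_k$ into a difference $O_{k+1}$, because
$$S(A'A)-S(AA')=[S(A')-S(A),\,S(A)-1].$$

LEMMA 4.1. *Let $(A,A')$ represent $Z$ of degree $k$, and let $(B,B')$ represent $W$ of degree $c$. Then $[W,Z]$ is represented by two words, each a concatenation of $2^{c+2}$ words taken from $A,A',B,B'$.*

*Proof.* Double $(AB,A'B)$ a total of $c+1$ times. The result has the form $(ABE,A'BE')$, and its two signatures differ by $O_{k+c+1}$. Replace the displayed $B$ by $B'$ in both words. With $Y=S(B')S(B)^{-1}-1=W+O_{c+1}$, we get
$$\begin{aligned}S(AB'E)-S(A'B'E')&=\big(S(A)YS(A)^{-1}-S(A')YS(A')^{-1}\big)S(ABE)+O_{k+c+1}\\&=[W,Z]+O_{k+c+1}.\qquad\square\end{aligned}$$

Introduce the observables
$$\chi=\int_0^t(u_1-u_2)\,ds,\qquad\xi=\int_0^t\chi u_2\,ds .$$
A word is a *loop* if $\chi=\xi=0$ at its end. During an occurrence of the letter $1$, $\xi$ is constant, and we call its value the *height* of that occurrence. Heights lie in $\frac12\mathbb Z$, and they are multiplied by $\lambda^2$ at scale $\lambda$. Concatenation of loops does not change their heights.

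LEMMA 4.2. *Let $1<\mu<m$. There are positive integers $c,C_0$ and a finite set $\mathcal H\subset\frac12\mathbb Z$ with the following property. For every large multiple $b$ of $c$ there are at least $\mu^b$ pairs of loops $(B_\alpha,B'_\alpha)$, and as many rational linear forms $\ell_\alpha$ on series, such that:*

(i) *the loops have length at most $C_0^b$ and heights in $\mathcal H$, and $(B_\alpha,B'_\alpha)$ represents an element $Z_\alpha$ of degree $b$;*

(ii) *$\ell_\alpha$ involves only words of length $b$ ending in the letter $2$, the moduli of its coefficients sum to at most $C_0^b$, and $\ell_\alpha(Z_\beta)=\delta_{\alpha\beta}$.*

*Proof.* The pair $(\emptyset,i)$ represents $X_i$. By Lemma 4.1, every bracket $[X_{i_1},[\dots,[X_{i_{c-1}},X_{i_c}]]]$ is represented by some pair $(A,A')$.

For $c\ge3$ this pair can be turned into a pair of loops. Let a bar denote the exchange of the letters $1$ and $2$. The word $A\bar A$ ends with $\chi=0$, so $\int\chi u_1=\int\chi u_2$ along it. Consequently $\bar AA$ produces the opposite increment of $\xi$, and $A\bar A\bar AA$ is a loop. The word $A'\bar A\bar AA$ has the same signature up to degree two, so it is also a loop. The new pair represents the same bracket.

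These brackets span the degree $c$ part of the free Lie algebra. By Witt's formula, its dimension is $(1+o(1))m^c/c$ as $c\to\infty$ (see Reutenauer, 1993). Fix $c\ge3$ and a basis $W_0,\dots,W_l$ of such brackets with $l>\mu^c$ and $W_0=(\operatorname{ad}X_1)^{c-1}X_2$.

Choose rational forms $W_i^*$ on the series of degree $c$ with $W_i^*(W_j)=\delta_{ij}$. For $W_0^*$ we may take the coefficient of $X_1^{c-1}X_2$, since the only nonzero brackets with these letters are $\pm W_0$.

For $b=c(k+1)$ and $\alpha\in\{1,\dots,l\}^k$, put
$$Z_\alpha=[W_{\alpha_1},[\dots,[W_{\alpha_k},W_0]]],\qquad\ell_\alpha=W^*_{\alpha_1}\otimes\dots\otimes W^*_{\alpha_k}\otimes W_0^* .$$
Here $\ell_\alpha$ acts on consecutive blocks of $c$ letters. In the expansion of $Z_\beta$, the only product ending in $W_0$ is $W_{\beta_1}\cdots W_{\beta_k}W_0$. This gives (ii).

Applying Lemma 4.1 $k$ times, we represent $Z_\alpha$ by concatenations of at most $2^{(c+2)k}$ loops from a fixed finite list. This gives (i). Finally, $l^k\ge\mu^b$ for large $k$. □

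*Proof of Proposition 4.1.* Fix a rational $\mu\in(1,m)$ and a positive even integer $q$, to be specified at the end. Constants in $O(\cdot)$ may now depend on them. Let $b$ be the least multiple of $c$ for which $n_0=\lfloor\mu^b/q\rfloor$ satisfies $n_0^q\ge D$. Then
$$\ln D=bq\ln\mu+O(1). \tag{4.3}$$
Choose disjoint sets $I_1,\dots,I_q$, each consisting of $n_0$ indices from Lemma 4.2. Define the scales
$$\lambda_j=C_0^{-b}m^{-bj}\quad(1\le j\le q),\qquad\lambda=2^{-b-6}\lambda_q,$$
and put $\rho=(\lambda_1\cdots\lambda_q)^b$.

*Step 1. Blocks carrying one bit.* Direct calculation shows that the following words are loops with the indicated heights.

| Word | Heights of the successive pairs $11$ |
|---|---|
| $Q=2112$ | $-1/2$ |
| $T_0^+=1122\,2112\,2211$ | $0,\ \ 3/2,\ \ 0$ |
| $T_0^-=2211\,2112\,1122$ | $-2,\ \ -5/2,\ \ -2$ |

Let $(T^+,T^-)$ be the result of $b$ doublings of $(T_0^+,T_0^-)$. Then $S(T^+)-S(T^-)=O_{b+1}$. Put
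$$M^0=T^+T^-\,Q\,T^+T^-,\qquad M^1=T^+T^+\,Q\,T^-T^-,$$
both at scale $\lambda$. Their common duration is $(48\cdot2^b+4)\lambda\le m^{-bq}$.

A *site* is a time interval to be filled with either $M^0$ or $M^1$. Its *reading arc* is the pair $11$ in the displayed word $Q$.

*Step 2. Arrangement of the sites.* Let $P_{q+1}$ be a single site. For $j=q,\dots,1$, let $P_j$ be the concatenation, over $\alpha\in I_j$, of the controls
$$(P_{j+1}B_\alpha)^b\,P_{j+1}\,B'_\alpha\,P_{j+1}, \tag{4.4}$$
with $B_\alpha$ and $B'_\alpha$ at scale $\lambda_j$. For large $b$ we have $n_0(2b+3)\le m^b$. By induction, $P_j$ lasts at most $m^{-b(j-1)}$. Extend $P_1$ to $[0,1]$ by the letter $2$.

The sites of $P_1$ may be filled independently. On every reading arc, the part of $S_u(t)$ of degree at most $b$ does not depend on the filling.

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_q)\in\mathbf I=I_1\times\dots\times I_q$, define the observable
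$$z_{\boldsymbol\alpha}=\prod_{j=1}^q\ell_{\alpha_j}(S_u(t)).$$
It is constant on reading arcs, since all words in $\ell_\alpha$ end in $2$. Thus each site $s$ determines a vector $z(s)\in\mathbb Q^{\mathbf I}$, independent of the filling. We claim that for every $\boldsymbol\beta\in\mathbf I$ there are integers $c_s$ with
$$\sum_sc_sz(s)=\rho\,e_{\boldsymbol\beta},\qquad\sum_s|c_s|\le2^{(b+1)q}. \tag{4.5}$$

To prove this, truncate series above degree $b$ and take the $q$-th tensor power of the resulting algebra, graded by total degree. The map $\hat S=S^{\otimes q}$ is multiplicative. At scale $\lambda_j$,
$$\hat S(B'_\alpha)-\hat S(B_\alpha)=\lambda_j^b\hat Z_\alpha+O_{b+1},\qquad\hat Z=\sum_{i=1}^q1^{\otimes(i-1)}\otimes Z\otimes1^{\otimes(q-i)}.$$
By descending induction we construct an integer combination $Y_j$ of the values of $\hat S$ on those initial segments of $P_j$ which end where a reading arc begins, such that
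$$Y_j=(\lambda_j\cdots\lambda_q)^b\,\hat Z_{\beta_j}\cdots\hat Z_{\beta_q}+O_{b(q+1-j)+1}.$$
For $j=q+1$, the only such segment gives $Y_{q+1}=1+O_1$.

Now consider the part (4.4) of $P_j$ with $\alpha=\beta_j$. Let $F$ be the value of $\hat S$ on everything preceding this part, and let $E=\hat S(P_{j+1}B_\alpha)$. The $b+2$ copies of $P_{j+1}$ in it are preceded by segments on which $\hat S$ equals
$$F,\quad FE,\quad\dots,\quad FE^b,\quad FE^{b+1}+\lambda_j^b\hat Z_{\beta_j}+O_{b+1}.$$
Combine these values with the coefficients $(-1)^{b+1-i}\binom{b+1}i$, $0\le i\le b+1$. Since $(E-1)^{b+1}=O_{b+1}$, the result is $\lambda_j^b\hat Z_{\beta_j}+O_{b+1}$. Multiplication on the right by $Y_{j+1}$ gives $Y_j$. The sum of the moduli of the coefficients has grown by the factor $2^{b+1}$.

There are no terms of degree above $bq$, so $Y_1=\rho\hat Z_{\beta_1}\cdots\hat Z_{\beta_q}$ exactly. Apply $\ell_{\alpha_1}\otimes\dots\otimes\ell_{\alpha_q}$. Only terms with one $Z$ in each tensor factor contribute. As the sets $I_j$ are disjoint, the value is $\rho$ for $\boldsymbol\alpha=\boldsymbol\beta$ and zero otherwise. This proves (4.5).

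*Step 3. Observables identifying the sites.* By (4.5), the vectors $z(s)$ span $\mathbb Q^{\mathbf I}$. Choose a basis among them. Whenever some $z(s)$ has a coordinate of modulus greater than $2$ in this basis, exchange it for the corresponding basis vector. Each exchange at least doubles the modulus of the determinant. The entries of all the $z(s)$ have a common denominator and numerators with $O(b^2)$ bits, so the process stops after $D^{O(1)}$ exchanges.

Take $D$ sites $s_1,\dots,s_D$ from the final basis. Let $\phi_k$ be the observable obtained by applying to $z$ the coordinate form of the basis vector $z(s_k)$. Then
$$\phi_k=\delta_{ki}\quad\text{on the reading arc of }s_i. \tag{4.6}$$
This coordinate form has modulus at most $2$ on every $z(s)$. By (4.5), its coefficients have modulus at most $2^{(b+1)q+1}/\rho$. Hence (4.1) gives
$$\deg\phi_k=O(b),\qquad\|\phi_k\|\le e^{O(b)}\rho^{-1}. \tag{4.7}$$

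*Step 4. An observable detecting the bit.* For any filling, the heights in $P_1$ belong to the set
$$\bigcup_{j=1}^q\lambda_j^2\mathcal H\ \cup\ \lambda^2\{0,-2,\tfrac32,-\tfrac52,-\tfrac12\}.$$
It consists of $O(1)$ integer multiples of $\lambda^2/2$ in $[-1,1]$. Its last three elements do not belong to any $\lambda_j^2\mathcal H$, because $\lambda_q^2/2>3\lambda^2$.

Define two interpolation polynomials on this set. The polynomial $p_1$ equals $1$ at $\frac32\lambda^2$, equals $-1$ at $-\frac52\lambda^2$, and vanishes at the other points. The polynomial $p_2$ equals $1$ at $-\frac12\lambda^2$ and vanishes at the other points. By Lagrange's formula, $p_1(\xi)$ and $p_2(\xi)$ are observables of degree $O(1)$ and norm $e^{O(b)}$. Put
$$\zeta(t)=\frac1{\zeta_0}\int_0^t\frac{(t-s)^b}{b!}\,p_1(\xi(s))\,u_1(s)\,ds,\qquad\zeta_0=2\lambda\prod_{i=0}^{b-1}(12\cdot2^i\lambda)\ge\lambda^{b+1}.$$

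Along $P_1$, the function $p_1(\xi)u_1$ vanishes outside the blocks $T^\pm$. On $T_0^\pm$ it is $\pm$ the indicator of $[5\lambda,7\lambda]$, with time measured from the start of the block. On $T^\pm$ it is obtained from this indicator by $b$ differences, with the steps $12\cdot2^i\lambda$. Transferred to the kernel, these differences turn $(t-s)^b/b!$ into the product of the steps. Therefore every completed block $T^\pm$ contributes exactly $\pm1$ to $\zeta$ at all later times.

It follows that a completed site contributes zero. On a reading arc, $\zeta=0$ if the site contains $M^0$, and $\zeta=2$ if it contains $M^1$. Define
$$\gamma=\frac{p_2(\xi)^2\zeta^2}{8\lambda}.$$
For every control, $\gamma\ge0$. Along $P_1$ and its extension, $u_1\gamma$ vanishes except on the reading arcs of sites containing $M^1$, and its integral over each such arc is one. Since $\zeta$ is a $(b+1)$-fold integral, (4.1) gives
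$$\deg\gamma=O(b),\qquad\|\gamma\|\le e^{O(b)}\lambda^{-2b}. \tag{4.8}$$

*Step 5. Properties (a) and (b).* Let $\tau=\int_0^tu_2\,ds$, and let $\tau_k$ be its constant value on the reading arc of $s_k$. These values do not depend on the filling, and any two differ by at least $2\lambda$. Put
$$\psi_0=\sum_{k=1}^D\phi_k-1,\qquad\psi_k=\phi_k\,\frac{\tau-\tau_k}\lambda\quad(1\le k\le D),$$
$$y_k=\int_0^tu_1\gamma\,\phi_k\,ds,\qquad\Pi=\int_0^tu_1\gamma^2\sum_{i=0}^D\psi_i^2\,ds .$$

To obtain $u^\sigma$, fill $s_k$ with $M^{\sigma_k}$ and all other sites with $M^0$. By (4.6), all the $\psi_i$ vanish on the reading arcs of $s_1,\dots,s_D$. Together with (4.6) and Step 4, this gives $y=\sigma$ and $\Pi=0$, which is (a).

Now take an arbitrary control and an arbitrary time. At most one index $k$ satisfies $|\tau-\tau_k|<\lambda$. For all other indices, $|\phi_k|\le|\psi_k|$. For the exceptional index,
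$$\phi_k=1+\psi_0-\sum_{i\ne k}\phi_i\ge-\sum_{i=0}^D|\psi_i|.$$
Thus $\phi_k^-\le\sum_i|\psi_i|$ for every $k$. Since $0\le u_1\le1$ and $\gamma\ge0$, the Cauchy–Schwarz inequality gives
$$(y_k^-)^2\le\Big(\int_0^1u_1\gamma\sum_i|\psi_i|\,dt\Big)^2\le(D+1)\Pi .$$
Summation over $k$ proves (b).

*Step 6. Property (c).* By (4.1), (4.7) and (4.8), the observables $y_k$ and $\Pi$ have degree $O(b)$, and
$$\|y_k\|\le e^{O(b)}\lambda^{-2b}\rho^{-1},\qquad\|\Pi\|\le e^{O(b)}\big(\lambda^{-2b}\rho^{-1}\big)^2.$$
From the definition of the scales,
$$\ln\big(\lambda^{-2b}\rho^{-1}\big)=b^2\Big(\frac{q(q+1)}2\ln m+q\ln C_0+2q\ln m+2\ln(2C_0)\Big)+O(b).$$
For large $b$ we may therefore take
$$\Lambda=m^{\,b^2(q^2/2+C_1q)},$$
with an integer $C_1$ which depends on $m$ and $\mu$ but not on $q$. By (4.3),
$$\frac{\omega(\Lambda^{-2})}{\ln D}\longrightarrow\frac{\ln m}{\ln\mu}\sqrt{1+\frac{2C_1}q}\qquad(D\to\infty).$$
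Choose first $\mu$ close to $m$, and then $q$ large, so that this limit is less than $1/\kappa'$. This proves (c).

Finally, all the words and observables above have $e^{O(b)}=D^{O(1)}$ letters or coefficients. They are obtained by concatenation, rational linear algebra, shuffle products and integration, with numbers of $D^{O(1)}$ bits. The construction therefore takes time polynomial in $D$. □

## References

Arora, S., Karger, D. and Karpinski, M. (1999), Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Computer and System Sciences* 58: 193–210.

Awerbuch, B. and Kleinberg, R. (2008), Online linear optimization and adaptive routing, *J. Computer and System Sciences* 74: 97–114.

Chen, K.-T. (1957), Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula, *Annals of Mathematics* 65: 163–178.

Clarke, F.H., Hiriart-Urruty, J.-B. and Ledyaev, Yu.S. (1998), On global optimality conditions for nonlinear optimal control problems, *J. Global Optimization* 13: 109–122.

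Ferrucci, E., Perrée, O. and Lyons, T. (2026), Concise $(\varepsilon,r)$-representations of a path, arXiv:2607.26281.

Fliess, M. (1981), Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bulletin de la Société Mathématique de France* 109: 3–40.

Houska, B. and Chachuat, B. (2014), Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control, *J. Optimization Theory and Applications* 162: 208–248.

Houska, B. and Chachuat, B. (2019), Global optimization in Hilbert space, *Mathematical Programming* 173: 221–249.

Impagliazzo, R., Paturi, R. and Zane, F. (2001), Which problems have strongly exponential complexity?, *J. Computer and System Sciences* 63: 512–530.

Motzkin, T.S. and Straus, E.G. (1965), Maxima for graphs and a new proof of a theorem of Turán, *Canadian J. Mathematics* 17: 533–540.

Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

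Neumann, B.H. and Taylor, T. (1963), Subsemigroups of nilpotent groups, *Proceedings of the Royal Society A* 274: 1–4.

Reutenauer, C. (1993), *Free Lie Algebras*, Oxford University Press, Oxford.

Savitch, W.J. (1970), Relationships between nondeterministic and deterministic tape complexities, *J. Computer and System Sciences* 4: 177–192.

Strekalovskii, A.S. (1995), On global maximum of a convex terminal functional in optimal control problems, *J. Global Optimization* 7: 75–91.
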